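# Disaggregating Radio Maps Under Shadowing: Optimal Rates for Any Number of Emitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Spectrum cartography* (SC) estimates a radio map from scattered power measurements. Existing theory can split such a map into the contributions of individual emitters when each emitter owns a frequency bin or has an exactly low-rank spatial pattern. Crowded spectra violate the first condition, and shadowing violates the second. This work shows that neither is needed under the standard model of path loss and correlated log-normal shadowing. At a given location, the contributions of any number $R$ of emitters with arbitrary unknown spectra can be recovered from one snapshot, even with a single frequency bin. The optimal error exponent is also determined. With $m$ noiseless sensors, the best attainable error is $m^{-\frac14(2/3)^d}$ up to arbitrarily small powers of $m$, where $d$ is an explicit integer determined by the spectra. It equals $0$ for linearly independent spectra and $\lceil\log_2R\rceil$ for identical spectra. The result extends to Gaussian sensing noise. The estimator needs no training data, and the matching converse applies to every estimator, including one that knows the spectra and the exact prior.

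## I. Introduction

A radio map records received power over space and frequency. Tasks such as interference management and spectrum surveillance need more than the total power. They need to know how much each emitter contributes at each place.

Shrestha, Fu and Hong [1] made this *disaggregation* the basis of deep SC. They train a network on single-emitter *spatial loss functions* (SLFs), simulated from the log-normal shadowing model [2], and assemble the map emitter by emitter. Their guarantee for separating the emitters requires each one to have a frequency bin to itself. For crowded spectra they bound only the error of the aggregated map, although their experiments suggest that separation remains possible.

This leaves two questions about the propagation model that the network imitates. When do the measurements determine the individual emitters? How many sensors does the best method need?

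**Contributions.** We answer both questions in the limit of many sensors.

- **Disaggregation Without Spectral Conditions.** Shadowing makes each contribution fluctuate in proportion to its own size. The local fluctuations of the map therefore reveal second moments of the contributions, the fluctuations of those moments reveal moments up to order four, and so on. Finitely many rounds determine all contributions.
- **Recoverability Guarantee.** We turn this observation into a blind estimator. Each round multiplies the error exponent by $2/3$, and the estimator adapts to the number of rounds that the unknown spectra require.
- **Matching Converse.** No estimator has a better exponent, for any spectra. In particular, a learned prior cannot improve it.

**Notation.** $|\cdot|$ is the Euclidean norm. For a multi-index $\alpha\in\mathbb N^K$, we write $|\alpha|=\sum_k\alpha_k$ and $b^\alpha=\prod_kb_k^{\alpha_k}$. The average of $f$ over a square $Q$ is $f(Q)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $m$. For random variables, $O(\cdot)$ is a bound in $L^q$ for every finite $q$.

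## II. Problem Statement and Background

### A. Problem Setup and Signal Model

Consider $R$ emitters, $K$ frequency bins and a square region $\mathcal D\subset\mathbb R^2$. The radio map is

$$X(x)=\sum_{r=1}^Ra_r(x),\qquad a_r(x)=S_r(x)c_r\in\mathbb R^K. \tag{1}$$

Here $S_r$ is the SLF of emitter $r$, and $c_r\ge0$ is its *power spectral density* (PSD), normalized so that $|c_r|=1$. Nothing else is assumed about $C=[c_1,\dots,c_R]$.

**Assumption 1 (Shadowing).** $S_r=e^{v_r}$, where $v_1,\dots,v_R$ are independent Gaussian fields with

$$\mathbb Ev_r(x)=\mu_r(x)=\mu_r^0-\gamma_r\log|x-o_r|,\qquad \mathrm{Cov}(v_r(x),v_r(y))=\eta_re^{-|x-y|}.$$

Here $o_r$ is the emitter position, $\gamma_r\ge0$ and $\eta_r>0$.

This is the data-generating model of [1] in continuous space, with natural logarithms and with the decorrelation distance as the unit of length.

Sensors $x_1,\dots,x_m$ are placed independently and uniformly in $\mathcal D$. They report

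$$Y_i=X(x_i)+\sigma Z_i,\qquad Z_i\sim\mathcal N(0,I_K).$$

Positions, noises and fields are independent. The noise level $\sigma\in[0,1]$ may depend on $m$, and all other parameters are fixed as $m\to\infty$.

Fix an interior point $x_0$ of $\mathcal D$ that is not an emitter position. The error of estimates $\hat a_1,\dots,\hat a_R$ is

$$\mathsf{Err}=\min_{\text{permutations }\varpi}\ \max_r|\hat a_{\varpi(r)}-a_r(x_0)|.$$

### B. Prior Art

Besides the spectral condition of [1], emitter-level guarantees are available for exactly low-rank SLFs [3]. The recoverability results for learned priors [1], [4], including the recent one for diffusion priors [5], concern the aggregated map. So does the interpolation analysis in [6].

Spatial blind source separation [7] uses an invertible mixing matrix. Overcomplete independent component analysis [8] allows $R>K$, but identifies the mixing matrix rather than the source values.

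The closest ideas come from stochastic processes. That quadratic variation can expose a hidden state is known in filtering [9]. Volatility-of-volatility estimation iterates this once, and optimal rates are known for its parameters [10]–[12]. We are not aware of an earlier result that recovers the summands of (1), or that gives matching rates for arbitrarily many iterations in this model.

Our proofs also borrow Prony-type moment inversion [13], finite-range decomposition [14], integration by parts along adapted rotations [15], feedback control of a linearized perturbation [16], and the use of spatial scale as a time variable [17].

### C. Challenges of Emitter Disaggregation

- **Identifiability Challenge.** If $\mathrm{rank}(C)<R$, the vector $X(x_0)$ does not determine the contributions, even when $C$ is known. If the SLFs themselves were i.i.d. Gaussian fields, their component in the null space of $C$ would be independent of all the data.
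- **Error Propagation Challenge.** Each round measures fluctuations of an estimated field. At the optimal resolution, the estimation errors are as large as those fluctuations, so squaring increments creates a bias of constant order.

## III. Proposed Approach

### A. Estimating Moments From Local Fluctuations

Put $w_r=1/\eta_r$ and $b_r=\eta_ra_r$, and define the moment fields

$$p_\alpha(x)=\sum_rw_rb_r(x)^\alpha,\qquad|\alpha|\ge1.$$

Those of degree one are the entries of $X$. A small increment of $p_\alpha$ is approximately $|\alpha|\sum_rw_rb_r^\alpha\,dv_r$. Hence the local covariance of increments of $p_\alpha$ and $p_\beta$ is proportional to $|\alpha||\beta|\,p_{\alpha+\beta}$.

Define the scales

$$h_0=\max\{m^{-1/2},(\sigma^2/m)^{1/3}\},\qquad h_{j+1}=h_j^{2/3}. \tag{2}$$

Let $\rho_j$ be a power of two within a factor of two of $(h_0\log m)^{(2/3)^j}$. A *level-$j$ cell* is a dyadic square of side $\rho_j$. For a cell $Q$ of side $h$, set

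$$\Delta_\pm f(Q)=f(Q+h(-1,\pm5))-2f(Q+h(0,\pm5))+f(Q+h(1,\pm5))=:\int f\psi_\pm,$$

$$[f,g](Q)=\frac{\Delta_+f(Q)\,\Delta_-g(Q)+\Delta_-f(Q)\,\Delta_+g(Q)}{2\vartheta h},$$

where $\vartheta=-h^{-1}\iint|x-y|\psi_+(x)\psi_-(y)\,dx\,dy$.

The constant $\vartheta$ does not depend on $h$ or $Q$, and it is positive. Indeed, the integral averages fourth differences of $t\mapsto\sqrt{t^2+s^2}$ within $|t|\le3h$, with $s\ge9h$. The fourth derivative $3s^2(4t^2-s^2)(t^2+s^2)^{-7/2}$ is negative there.

The two stencils are disjoint. As a result, their estimation errors are almost uncorrelated, while their shadowing increments stay correlated. This removes the bias described above.

For $|\alpha|=1$, let $\hat p^0_\alpha(Q)$ be the mean reading in the level-0 cell $Q$ at the corresponding frequency. Obtain $\hat p^{j+1}_\alpha$ by averaging $\hat p^j_\alpha$ over subcells. Write every index of degree between $2$ and $2^{j+1}$ as $\alpha+\beta$ with $1\le|\alpha|,|\beta|\le2^j$, and set

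$$\hat p^{j+1}_{\alpha+\beta}(Q')=\frac1{|\alpha||\beta|}\operatorname*{avg}_{Q\subset Q'}\,[\hat p^j_\alpha,\hat p^j_\beta](Q). \tag{3}$$

The average runs over the level-$j$ cells in the level-$(j+1)$ cell $Q'$. We regard $\hat p^j$ as a piecewise constant function.

Let $W\ni x_0$ be a dyadic square of side $\asymp1/\log m$. Fix a compact neighborhood of $x_0$ in the interior of $\mathcal D$ that contains no emitter. Call an assignment of sensors to level-0 cells *balanced* if each cell in this neighborhood receives at least half its expected number. By Chernoff's bound, this holds with probability tending to one.

**Lemma 1.** *Fix $j$ and $1\le|\alpha|\le2^j$. Conditionally on any balanced assignment, and uniformly over level-$j$ cells $Q\subset W$,*

$$\hat p^j_\alpha(Q)-p_\alpha(Q)=O(\rho_j^{1/2}),\qquad \hat p^j_\alpha(W)-p_\alpha(W)=O(\rho_j^{3/2}\log m).$$

The proof is in Appendix A.

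### B. Algorithm Design

Let $\Phi_k(w,b)=(\sum_rw_rb_r^\alpha)_{1\le|\alpha|\le k}$. A *candidate* consists of weights $w_r'>0$ and fields $b'_r(x)=s'_r(x)c'_r$ on $W$. Here $|c_r'|=1$, and $s_r'>0$ is constant on level-0 cells.

**Algorithm 1.** *Input:* the data, $R$, $\sigma$, and a tolerance $\Lambda=m^\delta$ with $\delta>0$.

1. Compute $\hat p^j$ for $j\le J=\lceil\log_2R\rceil+2$.
2. Select, by any measurable rule, a candidate whose fields oscillate by at most $(\log m)^{-1/4}$ on $W$ and whose residuals $E_j=\Phi_{2^j}(w',b')-\hat p^j$ satisfy
$$\sup_W|E_j|\le\Lambda\rho_j^{1/2}\quad(0\le j\le J), \tag{4}$$
$$|E_j(W)|\le\Lambda\rho_{j-2}^{1/2}\quad(2\le j\le J). \tag{5}$$
3. Return $\hat a_r=w_r'b_r'(x_0)$, $\hat c_r=c_r'$ and $\hat\eta_r=1/w_r'$.

The output is arbitrary if a required cell is empty or no candidate qualifies. Constraint (5) exploits the fact that the PSDs and variances do not vary in space. They can be learned from high moments averaged over $W$, which are much more accurate than pointwise ones.

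### C. Recoverability Analysis

**Definition 1 (Separation Depth).** Let $n$ be the least integer such that the matrix $[(s_rc_r)^\alpha]_{1\le|\alpha|\le n,\ r\le R}$ has rank $R$ for some $s\in(0,\infty)^R$. The *separation depth* of $C$ is $d=\lceil\log_2n\rceil$.

Minors are polynomials in $s$, so the rank is then $R$ for almost every $s$. We have $d=0$ exactly when $C$ has full column rank. A Vandermonde argument applied to the sum of the coordinates gives $n\le R$, with equality when all PSDs coincide. For generic PSDs, linear independence of the monomials shows that $n$ is the least integer with $\binom{K+n}{K}>R$.

**Lemma 2.** *Suppose $w_r>0$ and $[b_r^\alpha]_{1\le|\alpha|\le n,\ r\le R}$ has rank $R$. Then:*

*(a) The derivative of $\Phi_n$ with respect to the lengths $|b_r|$ is injective.*

*(b) The derivative of $\Phi_{4n}$ with respect to $(w,b)$ is injective.*

*(c) If $w'>0$ and $\Phi_{4n}(w',b')\to\Phi_{4n}(w,b)$, then $(w',b')\to(w,b)$ up to permutation.*

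With these lemmas in hand, define

$$\varepsilon_m=h_d^{1/2}=\max\{m^{-1/4},(\sigma^2/m)^{1/6}\}^{(2/3)^d}.$$

**Theorem 1 (Recoverability).** *Let Assumption 1 hold and let $\kappa>0$. Run Algorithm 1 with $\delta<\min\{\kappa,\frac16(2/3)^J\}$. With probability tending to one, after a permutation of the outputs,*

$$\max_r\big(|\hat a_r-a_r(x_0)|+|\hat c_r-c_r|+|\hat\eta_r-\eta_r|\big)\le m^\kappa\varepsilon_m.$$

Both results are proved in Appendix B.

**Remark 1.** If the pairs $(c_r,\eta_r)$ are distinct, they label the emitters consistently across locations. By Fubini's theorem, each SLF is then recovered at this rate outside a vanishing fraction of $\mathcal D$. For emitters that share both PSD and variance, Theorem 1 gives the unordered list of contributions at each location. It does not match those lists across the region.

## IV. Performance Limit

The exponent in Theorem 1 cannot be improved.

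**Theorem 2 (Converse).** *Let Assumption 1 hold and let $\kappa>0$. For every sequence of estimators, even with knowledge of $C$, $\sigma$ and all $\mu_r,\eta_r$,*

$$\Pr(\mathsf{Err}\le m^{-\kappa}\varepsilon_m)\to0.$$

The proof, in Appendix C, constructs an infinitesimal change of the fields that moves the emitters at $x_0$ but barely affects the data. The fields are revealed from coarse to fine scales, and the change is introduced at scale $h_d$. Finer layers are then rotated, which preserves their law, so that their effect on moments of degree $k$ is governed by moments of degree at most $2k$. The remaining change in moments of degree at most $2^j$ is damped down to scale $h_j$. The recursion (2) is what makes the cost of this damping essentially the same at every scale.

**Corollary 1.** *For estimating the aggregated value $X(x_0)$, both theorems hold with $h_0^{1/2}$ in place of $\varepsilon_m$. Cell averaging attains this rate.*

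Thus disaggregation has the same exponent as map completion exactly when the PSDs are linearly independent, however much they overlap. Table I shows the cost beyond that case. With one frequency bin, the exponent of the sensor count grows like $R^{\log_2(3/2)}\approx R^{0.585}$.

**Table I.** Largest $R$ at each depth for generic PSDs, and sensors needed for error $\epsilon$, up to arbitrarily small changes in the exponent.

| Depth $d$ | $K=1$ | $K=2$ | $K=9$ | Sensors, $\sigma=0$ | Sensors, fixed $\sigma>0$ |
|---|---|---|---|---|---|
| 0 | 1 | 2 | 9 | $\epsilon^{-4}$ | $\epsilon^{-6}$ |
| 1 | 2 | 5 | 54 | $\epsilon^{-6}$ | $\epsilon^{-9}$ |
| 2 | 4 | 14 | 714 | $\epsilon^{-9}$ | $\epsilon^{-13.5}$ |
| 3 | 8 | 44 | 24309 | $\epsilon^{-13.5}$ | $\epsilon^{-20.25}$ |

**Remark 2.** The results are asymptotic, with constants that depend on $R$, $K$ and the conditioning of the spectra. Learned priors may still help greatly when sensors are few. The analysis uses Assumption 1 down to the sensor spacing. We give no complexity bound for Step 2 of Algorithm 1.

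## V. Conclusion

Under log-normal shadowing, a radio map determines the local contributions of all its emitters, with no condition on their number or spectra. The optimal error exponent depends on the spectra only through the separation depth. Each additional unit of depth multiplies the exponent of the required sensor count by $3/2$.

## Appendix A: Proof of Lemma 1

**Finite-range layers.** Following [14], take a nonzero even Schwartz function $f\ge0$ whose Fourier transform is supported in $[-1,1]$. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, the spectral density of $e^{-|x|}$ is proportional to

$$\langle\xi\rangle^{-3}\propto\int_0^\infty t^2f(t\langle\xi\rangle)\,dt.$$

The integrand is a superposition of Klein–Gordon propagators $\cos(s\langle\xi\rangle)$ with $|s|\le t$. Its kernel therefore vanishes for $|x|\ge t$.

Realize $v-\mu$ as an integral of independent layers with these spectra, and let $\mathcal F_\rho$ be generated by the layers $t\ge\rho$. The remaining fine part of $v_r$ has covariance $\eta_r\Sigma_\rho$, which vanishes for $|x|\ge\rho$ and satisfies $\Sigma_\rho(0)\asymp\rho$.

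The coarse part has spectral density $\lesssim\langle\xi\rangle^{-3}(1+\rho|\xi|)^{-10}$. Its gradient and Hessian are thus $O(\rho^{-1/2})$ and $O(\rho^{-3/2})$. Its covariance has second derivatives $O(\rho^{-1})$ and fourth derivatives $O(\rho^{-3})$. We also use $p_\alpha(x)-p_\alpha(y)=O(|x-y|^{1/2})$ near $x_0$.

**Induction.** For level-$j$ cells near $x_0$, we prove:

1. $\hat p^j_\alpha(Q)$ depends only on the fields, sensors and noises within distance $\rho_j$ of $Q$.
2. $\hat p^j_\alpha(Q)-p_\alpha(Q)=O(\rho_j^{1/2})$.
3. $\mathbb E\{\hat p^j_\alpha(Q)-p_\alpha(Q)\mid\mathcal F_{\rho_j}\}=O(\rho_j^{3/2})$.

At level 0, the sensors are independent and uniform in their assigned cells. The estimate is therefore unbiased given $v$. Its noise term is $O(\sigma/\sqrt{m\rho_0^2})=O(\rho_0^{1/2})$, so all three claims hold.

For the induction step, put $h=\rho_j$ and $\rho=\rho_{j+1}$, so that $h\asymp\rho^{3/2}$. Claim 1 is immediate, as are claims 2 and 3 in degree one. Consider (3).

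*Replacing estimates by true moments.* Given $\mathcal F_h$, quantities computed on the upper and lower stencils are independent. Conditional expectations of their products therefore factorize. Each factor is $O(h^{1/2})$, and by claim 3 it changes by $O(h^{3/2})$ when $p$ replaces $\hat p^j$. Hence

$$T_Q:=[\hat p^j_\alpha,\hat p^j_\beta](Q)-[p_\alpha,p_\beta](Q)=O(1),\qquad\mathbb E\{T_Q\mid\mathcal F_h\}=O(h). \tag{6}$$

The cells split into boundedly many classes, within each of which the $T_Q$ are conditionally independent. The Marcinkiewicz–Zygmund inequality gives

$$\operatorname*{avg}_{Q\subset Q'}T_Q=O(h/\rho)=O(\rho^{1/2}). \tag{7}$$

*Claim 2.* Let $x'$ be the center of $Q'$. Taylor's formula gives

$$\Delta_\pm p_\alpha(Q)=|\alpha|\sum_rw_rb_r(x')^\alpha\Delta_\pm v_r(Q)+O(h^{1/2}\rho^{1/2}).$$

By the definition of $\vartheta$, the mean of $[v_r,v_s](Q)$ is $\eta_r\mathbf 1_{r=s}+O(h)$.

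Fourth derivatives of $e^{-|x|}$ are $O(|x|^{-3})$. The Gaussian variables $h^{-1/2}\Delta_\pm v_r$ on cells at distance $kh$ thus have covariance $O((1+k)^{-3})$. By Wick's formula and Gaussian hypercontractivity,

$$\operatorname*{avg}_{Q\subset Q'}[v_r,v_s](Q)=\eta_r\mathbf 1_{r=s}+O(h/\rho).$$

Since $w_r^2\eta_r=w_r$, the average of $[p_\alpha,p_\beta]$ is $|\alpha||\beta|p_{\alpha+\beta}(Q')+O(\rho^{1/2})$. Together with (7), this proves claim 2.

*Claim 3.* By (6) and $\mathcal F_\rho\subset\mathcal F_h$, it suffices to show

$$\mathbb E\{[p_\alpha,p_\beta](Q)\mid\mathcal F_\rho\}=|\alpha||\beta|\,\mathbb E\{p_{\alpha+\beta}(Q)\mid\mathcal F_\rho\}+O(h). \tag{8}$$

Let $f_r=\mathbb E\{b_r^\alpha\mid\mathcal F_\rho\}$, $g_r=\mathbb E\{b_r^\beta\mid\mathcal F_\rho\}$ and $\lambda_r=|\alpha||\beta|\eta_r$. Then

$$\mathbb E\{b_r(x)^\alpha b_s(y)^\beta\mid\mathcal F_\rho\}=f_r(x)g_s(y)\exp\big(\mathbf 1_{r=s}\lambda_r\Sigma_\rho(x-y)\big).$$

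The Hessians of $f_r$, $g_r$ and their products are $O(\rho^{-3/2})=O(1/h)$. So $\Delta_\pm f_r$ and $\Delta_\pm g_r$ are $O(h)$, and the terms with $r\ne s$ contribute $O(h)$.

The bracket integrates against a kernel $\Psi(x,y)$ of total variation $O(1/h)$. For $r=s$, on the support of this kernel,

$$e^{\lambda_r\Sigma_\rho(x-y)}=e^{\lambda_r\Sigma_\rho(0)}\big(1+\lambda_r\{\Sigma_\rho(x-y)-\Sigma_\rho(0)\}+O(h^2)\big),$$

and the expression in braces is $O(h)$. The first and last terms contribute $O(h)$.

In the middle term, expand $f_r(x)g_r(y)$ about the center $x_Q$ of $Q$. The Taylor remainder is $O(h)$ and contributes $O(h)$. The linear part contributes zero, since both $\Psi$ and $\Sigma_\rho(x-y)$ are invariant under reflection through $x_Q$. For the constant part,

$$\iint\Psi(x,y)\Sigma_\rho(x-y)\,dx\,dy=1+O(h)+O(h^3\rho^{-3})=1+O(h).$$

The term $r=s$ therefore equals

$$w_r^2\lambda_re^{\lambda_r\Sigma_\rho(0)}f_r(x_Q)g_r(x_Q)+O(h)=|\alpha||\beta|w_r\mathbb E\{b_r(x_Q)^{\alpha+\beta}\mid\mathcal F_\rho\}+O(h).$$

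By the Hessian bound, the value at $x_Q$ differs from the average over $Q$ by $O(h)$. This proves (8) and completes the induction.

Finally, the errors in claim 2 have dependence range $O(\rho_j)$ given $\mathcal F_{\rho_j}$. Averaging over $W$ as in (7), and using claim 3, gives $O(\rho_j^{1/2}\cdot\rho_j\log m)+O(\rho_j^{3/2})$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** The rank condition provides polynomials $L_r$ of degree at most $n$ with $L_r(0)=0$ and $L_r(b_s)=\mathbf 1_{r=s}$.

(a) The variation $\dot b_r=z_rb_r$ changes the moment $\alpha$ by $|\alpha|\sum_rw_rz_rb_r^\alpha$. If all these changes vanish, the rank condition gives $z=0$.

(b) A vector in the kernel satisfies $\sum_r(\dot w_rP(b_r)+w_r\nabla P(b_r)\cdot\dot b_r)=0$ whenever $P(0)=0$ and $\deg P\le4n$. Taking $P(y)=L_r(y)^2\,\dot b_r\cdot(y-b_r)$ gives $\dot b_r=0$ for each $r$. Then $P=L_r$ gives $\dot w_r=0$.

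(c) Since $2n+2\le4n$, convergence of the moments implies

$$\sum_sw'_sL_r(b'_s)^2|b'_s-b_r|^2\to0,\qquad\sum_sw'_sL_r(b'_s)^2\to w_r>0.$$

So $\min_s|b'_s-b_r|\to0$ for every $r$. The $b_r$ are distinct, so this accounts for all $R$ points $b_s'$. Testing against the $L_r$ then gives $w'\to w$. ∎

**Proof of Theorem 1.** Let $\bar b$ equal the true $b$ at the center of each level-0 cell and be constant on that cell. With probability tending to one, $(w,\bar b)$ qualifies in Step 2:

- The oscillation constraint follows from almost sure $1/3$-Hölder continuity near $x_0$.
- Constraint (4) follows from Lemma 1, Markov's inequality with a high moment, and a union bound over $O(m)$ cells.
- Constraint (5) follows from Lemma 1, because $\rho_j^{3/2}\log m+\rho_0^{1/2}\lesssim\rho_{j-2}^{1/2}$.

Since $v(x_0)$ has a density, Lemma 2 applies at $(w,b(x_0))$ almost surely. Constants below may depend on $v(x_0)$.

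Let $(w',b')$ be the selected candidate. Note that $d+2\le J$, $2^{d+2}\ge4n$ and $\Lambda\rho_J^{1/2}\to0$. By (4) at level $d+2$, Lemma 2(c) and the oscillation constraint, both candidates lie within $o(1)$ of $(w,b(x_0))$ throughout $W$, after relabeling.

Put $e_1=\Lambda\rho_d^{1/2}$ and $e_2=|w'-w|+\sum_r|c'_r-c_r|$. Constraint (4) at level $d$ and Lemma 2(a) give

$$\sup_W|b'-\bar b|\lesssim e_1+e_2. \tag{9}$$

Now linearize $\Phi_{4n}(w',b')-\Phi_{4n}(w,\bar b)$ using the derivative at $(w,b(x_0))$. By (9), the remainder is $o(1)(e_1+e_2)$ uniformly on $W$. Average over $W$, and apply (5) at level $d+2$ and Lemma 2(b):

$$|w'-w|+|b'(W)-\bar b(W)|\lesssim e_1+o(1)e_2.$$

The vectors $b'_r(W)$ and $\bar b_r(W)$ have directions $c_r'$ and $c_r$, and lengths bounded away from zero. Hence $e_2\lesssim e_1+o(1)e_2$, so $e_2\lesssim e_1$.

By (9) and $\bar b(x_0)-b(x_0)=O(\rho_0^{1/2})$, all errors in the theorem are $O_P(e_1)$. Finally, $e_1=o(m^\kappa\varepsilon_m)$. ∎

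## Appendix C: Proofs of Theorem 2 and Corollary 1

### Step 1: Reductions

Let $\Lambda=m^\delta$, with $\delta>0$ small in terms of $\kappa$ and $d$. Then choose a large integer $N$. We write $A\lessapprox B$ if $A\lesssim\Lambda^qB$ for some $q$ depending only on $d$. Implied constants may depend on $N$.

Put $\ell=h_d$ if $d\ge1$, and $\ell=h_0/\Lambda$ if $d=0$. We may assume $\Lambda^{10}\ell\le1$. Set

$$\epsilon=m^{-\kappa}\varepsilon_m,\qquad t_*=m^{-10},\qquad\omega(x)=(1+|x-x_0|/\ell)^N.$$

With probability tending to one, each sensor is at distance at least $m^{-2}$ from the other sensors, the emitters and $x_0$. By Markov's inequality, we may also assume

$$\sum_{i=1}^m\omega(x_i)^{-2}\le\Lambda m\ell^2. \tag{10}$$

Fix such sensor positions.

We may assume $\sigma\ge m^{-3}$. To see this, suppose $\sigma\le m^{-3}$. The noise orthogonal to the range of $C$ is independent randomization. The rest has the form $C\zeta_i$ with $\mathbb E|\zeta_i|\lesssim m^{-3}$.

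Given $\mathcal F_{m^{-2}}$ from Appendix A, the values $v_r(x_i)$, $0\le i\le m$, are independent Gaussians of variance $\asymp m^{-2}$. Shifting $S_r(x_i)$ by $\zeta_{ir}$ changes its conditional law in total variation by $\lesssim m|\zeta_{ir}|/M_{ir}$, where $M_{ir}$ is its conditional median. Also $\mathbb E(1/M_{ir})\lesssim1$. The joint law of $v(x_0)$ and the projected data is therefore within $O(1/m)$ of the noiseless one.

An estimator for any such $\sigma$ thus yields a randomized estimator for $\sigma=m^{-3}$ with the same success probability up to $o(1)$. We condition on its random seed.

### Step 2: Integration by parts

Let $\mathsf M$ be the Matérn kernel with Fourier transform $\langle\xi\rangle^{-2N-8}$. It is $C^{2N+4}$, and its derivatives up to that order decay exponentially. Substituting $s=t^{-2}-1$ in the beta integral

$$\langle\xi\rangle^{-3}\propto\int_0^\infty s^{N+3/2}(\langle\xi\rangle^2+s)^{-N-4}ds$$

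gives

$$e^{-|x|}=\int_0^1\Gamma_t(x)\,dt,\qquad\Gamma_t(x)=\mathrm{const}\cdot(1-t^2)^{N+3/2}\,\mathsf M(x/t).$$

Thus $v$ is the final value of a Gaussian martingale $v_t$ that starts at $\mu$. Time runs from $t=1$ down to $t=0$, and $dt$ denotes positive elapsed time. The increments of component $r$ have covariance $\eta_r\Gamma_t(x-y)\,dt$.

Let $\mathcal H_t$ be the reproducing kernel Hilbert space of $\Gamma_t$. For predictable $f_t\in\mathcal H_t^R$, the associated Wiener integral $I$ satisfies

$$d\langle I(f),v_r(y)\rangle=f_r(y)\,dt,\qquad d\langle I(f)\rangle\asymp\|f\|_{\mathcal H_t}^2dt.$$

Write $|f|_t=\|f(t\,\cdot)\|_{H^N}$ for the rescaled Sobolev norm, and let $\Pi_t$ project onto frequencies $|\xi|\le\Lambda/t$. For $t\le1/2$, Plancherel's theorem and Cauchy–Schwarz give

$$\|\Pi_tf\|_{\mathcal H_t}\lesssim\Lambda^4|f|_t,\qquad\|f-\Pi_tf\|_\infty\lesssim\Lambda^{1-N}|f|_t. \tag{11}$$

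Fix an emitter $r_0$. Define a function of $(v(x_i))_{i=0}^m$ by averaging over the sensing noise:

$$F(v)=\mathbb E_Z\sum_{s=1}^R\arctan\frac{S_{r_0}(x_0)-|\hat a_s|}{\epsilon}.$$

It is bounded and smooth. Differentiating the Gaussian noise density shows that its first two derivatives have $L^4$ norms bounded by a power of $m$ that does not depend on $N$.

Let $U_t(v_t)$ be the conditional expectation of $F(v)$ at time $t$. Let $z_t(x)\in\mathbb R^R$ be a square-integrable Itô process with $z_{2\ell}=0$, drift $\theta_t$, and

$$d\langle z_r(x),v_s(y)\rangle=B_{rs}(x,y)\,dt.$$

The process $\nabla U_t$ is a martingale with differential $\nabla^2U_t\,dv_t$ and final value $\nabla F(v)$. The product rule gives

$$\mathbb E\{\nabla F(v)\cdot z_{t_*}\}=\mathbb E\int_{t_*}^{2\ell}\big(\nabla U_t\cdot\theta_t+\nabla^2U_t:B_t\big)\,dt. \tag{12}$$

The Hessian is symmetric, so only $B(x,y)+B(y,x)^\top$ matters. Moreover, the expected quadratic variation of $U_t$ is $\mathrm{Var}\,F\lesssim1$. The reproducing property and Cauchy–Schwarz therefore give

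$$\Big|\mathbb E\int\nabla U_t\cdot f_t\,dt\Big|^2\lesssim\mathbb E\int\|f_t\|^2_{\mathcal H_t}dt. \tag{13}$$

Call a term *negligible* if its $L^2$ norm is $\lessapprox m^{10}(\Lambda^{-N}+\ell^{N/2})$. We use the same word for a term that is bounded in $L^2$ and supported on an event of probability smaller than every power of $m$. For large $N$, Hölder's inequality shows that negligible terms contribute $o(1)$ to either side of (12).

### Step 3: The required perturbation

For $u\in\mathbb R^R$, define the row vector $V_\alpha(u)=(w_r(\eta_re^{u_r}c_r)^\alpha)_{r\le R}$. Go through the indices $\alpha\ne0$ by increasing degree. Keep a row if it is independent of the earlier ones over the field of rational functions in $e^{u_1},\dots,e^{u_R}$.

By Definition 1, exactly $R$ rows are kept, and the last has degree $n$. They form a matrix $V(u)$ that is invertible on an open set $\mathcal O$ of full measure. On $\mathcal O$,

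$$\text{each }V_\alpha\text{ is a smooth combination of kept rows of degree at most }|\alpha|. \tag{14}$$

The *level* of a kept row $\alpha$ is $\lceil\log_2|\alpha|\rceil\le d$.

Put $u^0=v_{2\ell}(x_0)$. Let $\nu$ be a unit vector annihilated by all rows of $V(u^0)$ except the last, with $\nu_{r_0}\ge0$. For a compact $\mathcal K\subset\mathcal O$, define

$$\mathcal E=\{u^0\in\mathcal K,\ \nu_{r_0}\ge R^{-1/2}\}.$$

It suffices to prove $\Pr(\mathcal E,\ \mathsf{Err}\le\epsilon)\to0$, since we can then sum over $r_0$ and let $\mathcal K$ exhaust $\mathcal O$.

We will construct $z$, equal to zero off $\mathcal E$, with three properties:

- **(P1)** $|\mathbb E\{\nabla F\cdot z_{t_*}\}|\lessapprox1$.
- **(P2)** $z_{t_*}(x_0)=\ell^{1/2}(\mathbf 1_{\mathcal E}\nu+o(1))$ in $L^2$.
- **(P3)** The change in the data, $\dot Y=(\sum_ra_r(x_i)z_{r,t_*}(x_i))_{i=1}^m$, satisfies $\mathbb E|\dot Y|\lessapprox\sigma$.

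These properties imply the theorem. Let

$$H=\mathbb E_Z\sum_s\big(1+\epsilon^{-2}(S_{r_0}(x_0)-|\hat a_s|)^2\big)^{-1}.$$

Then $\frac12\Pr(\mathsf{Err}\le\epsilon\mid v)\le H\le R$, and

$$\big|\nabla F\cdot z_{t_*}-\epsilon^{-1}HS_{r_0}(x_0)z_{r_0,t_*}(x_0)\big|\lesssim|\dot Y|/\sigma.$$

By (P1) and (P3), $\ell^{-1/2}|\mathbb E\{HS_{r_0}(x_0)z_{r_0,t_*}(x_0)\}|\lessapprox\epsilon\ell^{-1/2}\lessapprox m^{-\kappa}$. For small $\delta$, (P2) then gives $\mathbb E\{\mathbf 1_{\mathcal E}HS_{r_0}(x_0)\}\to0$. Since $S_{r_0}(x_0)>0$ has a fixed law, $\mathbb E\{\mathbf 1_{\mathcal E}H\}\to0$, as required.

To begin the construction, take a smooth bump $\psi$ supported in the unit disk with $\psi(0)=1$. For $\ell\le t\le2\ell$, set

$$z_t(x)=(2-t/\ell)\,\ell^{1/2}\psi((x-x_0)/\ell)\,\mathbf 1_{\mathcal E}\nu.$$

Here $B=0$ and $\|\theta_t\|_{\mathcal H_t}^2\lesssim1/\ell$. By (13), this stage contributes $O(1)$ to (12).

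If $d=0$, keep $z$ constant afterwards. Properties (P1) and (P2) are clear. If $h_0=m^{-1/2}$, then (10) shows that no sensor lies in the support of $z$. Otherwise, (10) gives $\mathbb E|\dot Y|^2\lesssim\Lambda m\ell^3\le\sigma^2$. So (P3) holds too. From now on, $d\ge1$.

### Step 4: Construction for $t\le\ell$

We first localize the coefficients. Let $\chi$ be a smooth cutoff at scale $\ell^{1/2}$, equal to one within distance $\ell^{1/2}$ of $x_0$ and zero beyond twice that distance. Put $\tilde v_t=u^0+\chi(v_t-u^0)$.

Outside an event of probability smaller than every power of $m$,

$$|\tilde v_t-u^0|<\Lambda\ell^{1/4},\qquad t^k|\nabla^k\tilde v_t|<\Lambda t^{1/2}\quad(1\le k\le N) \tag{15}$$

for all $x$ and all $t\in[t_*,\ell]$. Indeed, these Gaussian quantities have standard deviations $O(\ell^{1/4})$ and $O(t^{1/2})$, also for $k\le N+2$. Apply Sobolev embedding on disks of radius $t$, Doob's inequality on dyadic time intervals, and a union bound.

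Freeze $\tilde v$ when (15) first fails. If it fails at $t=\ell$, use $\tilde v\equiv u^0$. The non-strict form of (15) then always holds.

For kept rows, define

$$V_{\alpha r}(x)=V_{\alpha r}(\tilde v_t(x))\exp\Big(\tfrac12|\alpha|^2\eta_r\int_0^t\Gamma_s(0)\,ds\Big).$$

The extra factor is $1+O(t)$. On $\mathcal E$, this matrix is $V(u^0)+o(1)$ uniformly, so its inverse is bounded. Where $\chi=1$ and before freezing, it has no drift:

$$dV_{\alpha r}=|\alpha|V_{\alpha r}\,dv_r. \tag{16}$$

We specify $z$ through $\pi=Vz$, which records the changes in the moments. Define

$$q_{\alpha\beta}(x,y)=\sum_r\eta_rV_{\alpha r}(x)V_{\beta r}(y)\big(|\alpha|z_r(x)+|\beta|z_r(y)\big),$$

$$G_{\alpha\beta}(x,y)=\tau_{\alpha\beta}\Gamma_t(x-y)q_{\alpha\beta}(x,y),\qquad g(x,y)=G(x,y)V(y)^{-\top}.$$

Here $\tau_{\alpha\beta}$ is $1$, $\frac12$ or $0$ according as $|\alpha|$ is greater than, equal to or less than $|\beta|$. Since $q_{\alpha\beta}(x,y)=q_{\beta\alpha}(y,x)$,

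$$G(x,y)+G(y,x)^\top=\Gamma_t(x-y)q(x,y). \tag{17}$$

Starting from $\pi_\ell=Vz_\ell$, let $\pi$ solve the linear equation

$$d\pi_\alpha(x)=dI\big(\Pi_tg_\alpha(x,\cdot)\big)-\frac2t\phi_{\alpha,t}(x)\pi_\alpha(x)\,dt. \tag{18}$$

For a row of level $j$, the damping is $\phi_{\alpha,t}=\mathbf 1_{t\ge h_j}$, with one exception. In the *low-noise case* $h_0=m^{-1/2}$, level-0 rows continue to be damped near the sensors when $t<h_0$. There we take $\phi_{\alpha,t}\in[0,1]$ equal to one within distance $t$ of the sensors and zero beyond distance $2t$, with $|\nabla^k\phi_{\alpha,t}|\lesssim t^{-k}$. A mollified indicator has these properties.

### Step 5: Bounds on the perturbation

Using mean-square derivatives, define

$$\|f\|_t=\sup_x\omega(x)\max_{0\le k\le N}t^k\|\nabla^kf(x)\|_{L^2}.$$

Let $\|f\|_t'$ be the same expression restricted to $k\ge1$. Processes inside these norms are evaluated at time $t$. Measure the noise in (18) by

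$$\mathcal A_\alpha(t)=\sup_x\omega(x)\max_{k\le N}t^k\big(\mathbb E|\nabla_x^kg_\alpha(x,\cdot)|_t^2\big)^{1/2}.$$

We claim that

$$\mathcal A_\alpha\lesssim\|\pi\|_t, \tag{19}$$

$$\mathcal A_\alpha\lesssim\max_{|\beta|\le2|\alpha|}\|\pi_\beta\|_t+\Lambda t^{1/2}\|\pi\|'_t+\Lambda^2t\|\pi\|_t. \tag{20}$$

Say that a kernel $f$ has *size* $L$ if, for all $k,k'\le N$,

$$t^{k+k'}\|\nabla_x^k\nabla_y^{k'}f(x,y)\|_{L^2}\lesssim L\,\omega(x)^{-1}(1+|x-y|/t)^{N+2}.$$

By (15), multiplication by a smooth function of $(\tilde v(x),\tilde v(y))$ preserves size. Since $\Gamma_t$ and its derivatives decay exponentially at scale $t$, we have $\mathcal A_\alpha\lesssim L$ whenever all $q_{\alpha\beta}$ with $|\beta|\le|\alpha|$ have size $L$.

Because $\omega(x)/\omega(y)\le(1+|x-y|/t)^N$, both $\pi_\beta(x)$ and $\pi_\beta(y)$ have size $\|\pi_\beta\|_t$. This proves (19).

For (20), drop the factors $1+O(t)$ in $V$, at a cost of size $t\|\pi\|_t$. With $k=|\alpha|$ and $k'=|\beta|$, there is a smooth function $f$ such that

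$$e^{ku+k'u'}=\frac{k\,e^{(k+k')u}+k'e^{(k+k')u'}}{k+k'}+(u-u')^2f(u,u').$$

Differentiate this identity at $(\tilde v_r(x),\tilde v_r(y))$ in the direction $(z_r(x),z_r(y))$. Multiply by $w_r(\eta_rc_r)^{\alpha+\beta}$ and sum over $r$. The left side becomes $q_{\alpha\beta}$. The first term on the right becomes

$$k\,V_{\alpha+\beta}(\tilde v(x))z(x)+k'V_{\alpha+\beta}(\tilde v(y))z(y).$$

By (14), this involves only entries of $\pi$ of degree at most $2|\alpha|$, up to another error of size $t\|\pi\|_t$.

The remaining terms are smooth multiples of

$$(\tilde v_r(x)-\tilde v_r(y))(z_r(x)-z_r(y))\quad\text{or}\quad(\tilde v_r(x)-\tilde v_r(y))^2z_r,$$

with the last $z_r$ evaluated at $x$ or $y$. By (15) and the mean value theorem, they have sizes $\Lambda t^{1/2}\|z\|_t'$ and $\Lambda^2t\|\pi\|_t$. Since $\|z\|_t'\lesssim\|\pi\|_t'+\Lambda t^{1/2}\|\pi\|_t$, this proves (20).

Next, let

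$$D_\alpha(s,t,x)=\exp\Big(-2\int_t^s\phi_{\alpha,t'}(x)\,\frac{dt'}{t'}\Big).$$

We have $t^k|\nabla^kD_\alpha|\lesssim D_\alpha$, because $\int_t^s(t/t')^k\,dt'/t'\le1$ for $k\ge1$. Duhamel's formula, Itô's isometry and (11) give, for $k\le N$,

$$\omega(x)^2t^{2k}\mathbb E|\nabla^k\pi_{\alpha,t}(x)|^2\lesssim\ell D_\alpha(\ell,t,x)^2+\Lambda^8\int_t^\ell D_\alpha(s,t,x)^2\mathcal A_\alpha(s)^2ds. \tag{21}$$

Applied to differences, (19) and (21) show that Picard iteration for (18) converges. We now improve the bounds in three passes.

*First pass.* By (19), (21) and Gronwall's inequality,

$$\|\pi\|_t\lesssim\ell^{1/2},\qquad\Lambda^4\mathcal A_\alpha\lesssim1. \tag{22}$$

The stochastic term in Duhamel's formula thus has $L^2$ norm $\lesssim\Lambda^4\ell=o(\ell^{1/2})$. On $\mathcal E$, we have $\pi_\ell(x_0)=\ell^{1/2}(V(u^0)\nu+o(1))$. The vector $V(u^0)\nu$ is supported on the last row, which has level $d$ and is not damped. This proves **(P2)**.

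*Second pass.* For rows of positive level, $D_\alpha$ is constant in $x$. When $k\ge1$, we may then replace $D_\alpha(s,t,x)$ by $t/s$ in (21), since $t^k\le(t/s)s^k$. With (22), this gives $\|\pi_\alpha\|_t'\lesssim t^{1/2}$.

Write $t_j=\max\{t,h_j\}$ and $s_j=\max\{s,h_j\}$. Every row of level at most $j$ satisfies

$$D_\alpha(s,t,x)\le(t_j/s_j)^2. \tag{23}$$

For level 0, (21)–(23) give $\|\pi_\alpha\|_t\lesssim t_0^{1/2}$. Therefore $\|\pi\|'_t\lesssim t_0^{1/2}$, and (20) becomes

$$\mathcal A_\alpha(t)\lessapprox\max_{|\beta|\le2|\alpha|}\|\pi_\beta\|_t+t_0. \tag{24}$$

*Third pass.* We show by downward induction on $j$ that

$$\|\pi_\alpha\|_t\lessapprox t_j^{3/2}/\ell\qquad\text{for all rows of level at most }j. \tag{25}$$

For $j=d$, this is (22). Suppose it holds for $j+1$. By (2), $s_{j+1}^{3/2}=\max\{s^{3/2},h_j\}\le s_j$. So for rows of level at most $j$, (24) gives

$$\mathcal A_\alpha(s)\lessapprox s_j/\ell. \tag{26}$$

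Substituting (23) and (26) in (21),

$$\|\pi_\alpha\|_t^2\lessapprox\frac{t_j^4}{\ell^3}+\frac{t_j^4}{\ell^2}\int_t^\ell\frac{ds}{s_j^2}\lesssim\frac{t_j^3}{\ell^2}.$$

This proves (25).

Finally, consider a level-0 row in the low-noise case, with $t<h_0$. Within distance $2t$ of a sensor, $D_\alpha(s,t,x)\le(2t/s)^2$. Use (21), (26) and $s_0/s\le h_0/t$ to obtain, at such points,

$$\omega(x)^2t^{2k}\mathbb E|\nabla^k\pi_{\alpha,t}(x)|^2\lessapprox t\,h_0^2/\ell^2. \tag{27}$$

### Step 6: Verification of (P1) and (P3)

*Cross-variation.* Where (16) holds, the product rule for $\pi=Vz$ gives

$$(\Pi_tg)_{\alpha r}(x,y)=(V(x)B(x,y))_{\alpha r}+|\alpha|\eta_r\Gamma_t(x-y)V_{\alpha r}(x)z_r(x).$$

By (11), replacing $\Pi_tg$ by $g$ makes a negligible error. Multiply by $V(y)^\top$, and add the transposed identity with $x$ and $y$ exchanged. By (17), the terms $\Gamma_tq$ cancel, leaving $V(x)(B(x,y)+B(y,x)^\top)V(y)^\top$ negligible.

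Where $\chi\ne1$, or after freezing, the identity has additional terms bounded by a constant times $|z|$ at that point. These are negligible, because $\omega^{-1}\le\ell^{N/2}$ in the first case and freezing is improbable in the second. Thus $B(x,y)+B(y,x)^\top$ is negligible everywhere.

*Drift.* The Itô correction in $d\pi_\alpha$ is $|\alpha|\sum_rV_{\alpha r}B_{rr}(x,x)\,dt$, which is negligible by the preceding paragraph. Any drift of $V$ caused by the cutoff or by freezing is bounded and multiplies $z$, so it is negligible too. Up to negligible terms, the drift of $z$ is therefore

$$\theta^\circ_t=-\frac2tV^{-1}(\phi_{\alpha,t}\pi_\alpha)_\alpha.$$

A row of level $j$ with $t\ge h_j$ contributes to $\mathbb E|\theta_t^\circ|_t^2$, by (25), an amount

$$\lessapprox t^{-4}\cdot\frac{t^3}{\ell^2}\int\omega^{-2}dx\lesssim\frac1t.$$

For the additional damping in the low-noise case, (10) gives $\int_{\mathrm{supp}\,\phi_{\alpha,t}}\omega^{-2}dx\lessapprox t^2m\ell^2$. By (27) and $mh_0^2=1$, its contribution is

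$$\lessapprox t^{-4}\cdot\frac{t\,h_0^2}{\ell^2}\cdot t^2m\ell^2=\frac1t.$$

By (11), $\theta^\circ-\Pi_t\theta^\circ$ is negligible, and

$$\mathbb E\int_{t_*}^\ell\|\Pi_t\theta_t^\circ\|_{\mathcal H_t}^2dt\lessapprox\log m\lessapprox1.$$

Together with (12) and (13), this proves **(P1)**.

*Change in the data.* The entries of $\dot Y$ are $V_\alpha(v(x_i))z_{t_*}(x_i)$ with $|\alpha|=1$. For large $N$, sensors with $\chi\ne1$ and the freezing event contribute $o(\sigma)$ to $\mathbb E|\dot Y|$.

At the other sensors, replace $v$ by $v_{t_*}$ and restore the factors $1+O(t_*)$. This changes $\mathbb E|\dot Y|$ by $O(mt_*^{1/2})=o(\sigma)$. By (14), what remains is a bounded combination of the level-0 entries of $\pi_{t_*}(x_i)$.

If $h_0>m^{-1/2}$, then (10) and (25) give

$$\sum_i\mathbb E|\pi_{\alpha,t_*}(x_i)|^2\lessapprox mh_0^3=\sigma^2.$$

In the low-noise case, (10) and (27) bound the same sum by $\lessapprox mt_*h_0^2=t_*\le\sigma^2$. This proves **(P3)** and Theorem 2. ∎

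**Proof of Corollary 1.** The upper bound follows from Lemma 1 with $j=0$. For the converse, repeat the argument for $d=0$ with $\nu=(1,\dots,1)$, with $\mathcal E$ the whole probability space, and with

$$F=\mathbb E_Z\arctan\big((|X(x_0)|-|\hat X|)/\epsilon\big),\qquad\epsilon=m^{-\kappa}h_0^{1/2}.$$

The derivative of $|X(x_0)|$ along $z_{t_*}$ is $\ell^{1/2}|X(x_0)|>0$, so the conclusion of Step 3 is unchanged. ∎
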